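# APPROXIMATION THRESHOLDS FOR FRACTIONAL LOCATION PROBLEMS WITH DEPOT COSTS

Claude

*Autonomous unpublished manuscript*

**Abstract**—When the ratio of profit to investment is maximized in the two-echelon location problem with nonnegative profits, one open facility is known to suffice. This fails once the depots have opening costs of their own. We determine what can then be guaranteed in polynomial time. Consider a fixed number $\ell\ge2$ of levels and arbitrary nonnegative profits. Suppose that opening a site on level $s$ costs at most $\kappa_s$ times the operating cost of any route through it, where $\kappa_1\ge\dots\ge\kappa_\ell$, and that $K=\kappa_2+\dots+\kappa_\ell$ is finite. If $\kappa_1$ is finite, the approximation threshold is $1/(1+K)$, unless NP ⊆ BPP. If $\kappa_1=\infty$, it is $1-\exp(-1/(1+K))$, unless P = NP. Both thresholds are reached, the first up to an arbitrarily small error, by opening a single site on the first level.

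*Key words:* discrete location, fractional programming, hardness of approximation.

## 1. INTRODUCTION

The profitability index of a location decision is the profit it earns divided by the investment it requires. Barros, Frenk and Gromicho (1997) showed that this criterion can simplify a location problem considerably. For the two-echelon model of Gao and Robinson (1992) with nonnegative profits, they proved that some optimal solution opens only one facility. They also pointed out that this is false for the general model of Barros and Labbé (1994), in which one pays for facilities, for depots, and for each pair that operates together. It is natural to ask how much a solution with one facility loses in the general model, and whether an efficient algorithm can lose less by sharing depots among several facilities.

We answer both questions for any fixed number of levels and arbitrary nonnegative profits. Let $\kappa_s$ bound the ratio between the opening cost of a site on level $s$ and the operating cost of a route through it. Number the levels so that $\kappa_1\ge\dots\ge\kappa_\ell$, call the sites on level 1 facilities, and put $K=\kappa_2+\dots+\kappa_\ell$. The supremum of the fractions of the optimal index that can be guaranteed in polynomial time is as follows.

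| Case | Threshold | Assumption for hardness | Theorem |
|---|---|---|---|
| $\kappa_1<\infty$ | $1/(1+K)$ | NP ⊄ BPP | 5.4 |
| $\kappa_1=\infty,\ K<\infty$ | $1-\exp(-1/(1+K))$ | P ≠ NP | 4.4 |
| $K=\infty$ | $0$ | P ≠ NP | 4.4 |

Our algorithms open only one facility. Hence, under these assumptions and in the worst case, *the decomposition by facility gives the best possible guarantee even where it is no longer exact*. For instance, if all fixed costs are equal, the threshold is $1/\ell$.

The algorithms are simple, and the greedy analysis goes back to Wolsey (1982). The case $K=0$ is close to known results on ratios and differences of submodular functions; see Bai *et al.* (1016 is a misprint for 2016 in no source we use; the reference is Bai *et al.* (2016)) and Jin *et al.* (2021). Our contribution lies in the hardness results for $K>0$, where we know of no earlier threshold. For the metric multi-level problem with a cost objective, which behaves differently, see Krishnaswamy and Sviridenko (2012).

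The main difficulty is caused by the ratio itself. The usual reductions show that no solution satisfies many constraints of the whole instance, but a ratio is maximized just as well by a tiny profitable part of it. The closest earlier result to what we need is due to Lee and Manurangsi (2024) and Minzer and Zheng (2024). Under randomized reductions, it is hard to distinguish almost satisfiable systems of binary constraints of large constant degree from systems in which at most $1+\delta$ constraints per variable can be satisfied. Proposition 5.3 strengthens this so that the bound $1+\delta$ holds *on every part of the system, however small*, even when a variable may take several values and each is counted.

Section 2 introduces the model and the published results that we use. Section 3 gives the algorithms. Sections 4 and 5 prove that they cannot be improved, for unrestricted and for bounded facility costs respectively.

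## 2. THE MODEL AND PROJECTION GAMES

Let $I$ be the set of clients and $J_1,\dots,J_\ell$ disjoint sets of sites, with $\ell\ge2$ fixed. Sites in $J_1$ are *facilities* and all others are *depots*. Opening site $j$ costs $f_j\ge0$. We are given a set $E\subseteq J_1\times\dots\times J_\ell$ of *routes*. Operating route $e$ costs $F_e>0$, and serving client $i$ by it earns $c_{ie}\ge0$. The problem is

$$\max\ \frac{\sum_{i}\sum_{e}c_{ie}x_{ie}}{\sum_j f_jy_j+\sum_eF_et_e}\tag{FML}$$

$$\text{s.t.:}\quad \sum_e x_{ie}=1\ \ \forall i,\qquad 0\le x_{ie}\le t_e\ \ \forall i,e,\qquad t_e\le y_j\ \ \forall e,\ j\in e,\qquad y_j,t_e\in\{0,1\}.$$

A solution is described by its nonempty set $S$ of operating routes. Its profit is $P(S)=\sum_i\max_{e\in S}c_{ie}$, and with $P(\emptyset)=0$ this function is monotone and submodular. Its investment $C(S)$ is the cost of the routes in $S$ and of the sites on them. Its *index* is $P(S)/C(S)$, and $\lambda_*$ denotes the optimal index. A *$\rho$-approximation* is a polynomial-time algorithm that always finds a solution of index at least $\rho\lambda_*$. The variant with optional service and profits of either sign reduces to (FML) by replacing negative profits by zero.

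Fix $\kappa_1\ge\dots\ge\kappa_\ell\ge0$, each rational or infinite. We write (FML$_\kappa$) for the class of instances in which

$$f_j\le\kappa_sF_e\qquad\text{whenever } j\in J_s \text{ lies on } e.$$

The model is symmetric in the levels, so ordering the $\kappa_s$ is no restriction. We put

$$K=\kappa_2+\dots+\kappa_\ell,\qquad \theta=\frac1{1+K}.$$

For $\ell=2$ we obtain the model of Barros and Labbé, and $\kappa=(\infty,0)$ gives the two-echelon model. In our hard instances all $F_e$ equal 1. If every tuple of sites is required to be a route, the missing routes can be added with cost 1 and profit 0.

The hardness proofs start from projection games. Such a game $\Gamma$ consists of vertex sets $U$ and $V$, an alphabet $\Sigma$, and a probability distribution on *constraints* $\alpha=(u,v,\pi)$, where $u\in U$, $v\in V$ and $\pi$ is a partial map from $\Sigma$ to $\Sigma$. Labels $a$ at $u$ and $b$ at $v$ satisfy $\alpha$ if $\pi(a)=b$. The value $\operatorname{val}(\Gamma)$ is the largest probability with which a labeling of the vertices satisfies a random constraint. The game is *unweighted* if the distribution is uniform on a multiset of constraints. In the repeated game $\Gamma^{\otimes k}$, tuples of vertices receive tuples of labels, and $k$ independent constraints must all be satisfied.

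**Theorem 2.1.**

(a) (Arora *et al.*, 1998; Raz, 1998; see Feige, 1998.) *For every $\gamma>0$ it is NP-hard to distinguish value 1 from value at most $\gamma$, for unweighted games with a fixed alphabet, total maps and a biregular constraint graph.*

(b) (Minzer and Zheng, 2024, Theorem 1.3.) *For all $\varepsilon,\tau>0$ and every sufficiently large power $R$ of two, it is NP-hard to distinguish value at least $1-\tau$ from value at most $R^{-1+\varepsilon}$, for unweighted projection games with $|\Sigma|\le R$.*

(c) (Dinur and Steurer, 2014, Corollary 1.3.) *Every projection game satisfies $\operatorname{val}(\Gamma^{\otimes k})\le(4\operatorname{val}(\Gamma))^{k/4}$.*

We also use the collision norm of Dinur and Steurer. Let $\Gamma$ be as in (a). For $q:U\times\Sigma\to\mathbb R_+$ put

$$\bar q(u)=\sum_aq(u,a),\qquad (\Gamma q)(v,b)=\mathop{\mathbb E}_{(u,v,\pi)\mid v}\ \sum_{a:\pi(a)=b}q(u,a),\qquad \|\Gamma q\|^2=\mathop{\mathbb E}_v\sum_b(\Gamma q)(v,b)^2 .$$

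**Lemma 2.2.** *We have $\|\Gamma q\|^2\le\mathbb E_u\,\bar q(u)^2$ and $\|\Gamma q\|^2\le\operatorname{val}(\Gamma)\max_u\bar q(u)^2$.*

*Proof.* The first bound follows from $\sum_b(\Gamma q)(v,b)^2\le(\mathbb E_{u\mid v}\bar q(u))^2\le\mathbb E_{u\mid v}\bar q(u)^2$. For the second, scale $q$ so that $\bar q\le1$. Draw the label of each $u$ from $q(u,\cdot)$ and that of each $v$ from $(\Gamma q)(v,\cdot)$, independently, placing any missing mass arbitrarily. A random constraint is then satisfied with probability at least $\|\Gamma q\|^2$. □

Throughout, $[r]=\{1,\dots,r\}$, and all reductions start from a Boolean formula.

## 3. SOLUTIONS WITH ONE OPEN FACILITY

Assume that $K<\infty$. We charge each route the full cost of its depots, by setting

$$w_e=F_e+\sum_{j\in e\setminus J_1}f_j,\qquad w(S)=\sum_{e\in S}w_e .$$

Then $\theta w_e\le F_e\le w_e$. Moreover, $C(S)\le f_j+w(S)$ if all routes of $S$ pass through facility $j$.

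**Lemma 3.1.** *There exist a facility $j$ and a nonempty set $S$ of routes through $j$ with $P(S)\ge\lambda_*(f_j+\theta w(S))$.*

*Proof.* Split an optimal solution $S^*$ into nonempty parts $S_j$ according to the facility used. Then

$$\sum_jP(S_j)\ge P(S^*)=\lambda_*C(S^*)\ge\lambda_*\sum_j\bigl(f_j+\theta w(S_j)\bigr),$$

so one of the parts has the required property. □

For $K=0$ this is the decomposition result of Barros *et al.* (1997, Proposition 4.2). We now turn it into two algorithms.

**Proposition 3.2.** *If $\kappa_1<\infty$, then for every integer $n\ge1$ some solution with one facility and at most $n$ routes has index at least $\theta\lambda_*/(1+\kappa_1/n)$. Hence enumeration is a $(\theta-\varepsilon)$-approximation for every fixed $\varepsilon>0$.*

*Proof.* Take $j$ and $S$ from Lemma 3.1. The index of $S$ is at least $\theta\lambda_*$, so we may assume $|S|>n$. Assign each client to a best route of $S$, and let $a_e$ be the profit earned on $e$. Let $T$ consist of $n$ routes of $S$ with the largest ratios $a_e/w_e$. Then

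$$P(T)\ge\sum_{e\in T}a_e\ge w(T)\frac{P(S)}{w(S)}\ge\theta\lambda_*w(T).$$

Since $f_j\le\kappa_1w_e$ for every $e\in T$, we also have $C(T)\le(1+\kappa_1/n)w(T)$. □

If $\kappa_1=\infty$, we order the routes through each facility greedily. The next route is always one with the largest ratio of marginal profit to $w_e$. We return the best nonempty initial segment over all facilities.

**Proposition 3.3.** *The greedy algorithm is a $(1-\exp(-\theta))$-approximation.*

*Proof.* Take $j$ and $S$ from Lemma 3.1, and let $\emptyset=T_0\subset T_1\subset\cdots$ be the initial segments for $j$. Let $\psi$ be the piecewise linear function with $\psi(w(T_h))=P(T_h)$. By monotonicity and submodularity, its slope at a point $z$ between $w(T_h)$ and $w(T_{h+1})$ is at least

$$\frac{P(S)-P(T_h)}{w(S)}\ge\frac{P(S)-\psi(z)}{w(S)} .$$

Hence $\psi(z)\ge P(S)(1-\exp(-z/w(S)))$. With $\rho=1-\exp(-\theta)$, the function $\psi(z)-\rho\lambda_*(f_j+z)$ is therefore nonnegative at $z=\theta w(S)>0$. It is nonpositive at $0$ and linear between breakpoints, so it is nonnegative at some $w(T_h)$ with $h\ge1$. This $T_h$ has index at least $\rho\lambda_*$. □

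The factor $\theta$ cannot be avoided with one facility, as the following example shows.

**Example 3.4.** *Take $n$ facilities and $n$ depots, each of cost $K$. Let every pair be a route of cost 1, with a client of its own who yields profit 1 there and 0 elsewhere. Opening everything gives index $n/(n+2K)$, which tends to 1. A solution with one facility has index at most $\theta$.*

This example is easy to solve, so it does not exclude a better algorithm. To do that we must hide the depots that can be shared.

## 4. UNRESTRICTED FACILITY COSTS

We will combine two obstacles: finding a good cover, and finding depots that several facilities can use. The first comes from Feige (1998); see also Feige *et al.* (2004). We include a short proof of the form that we need.

**Lemma 4.1.** *For every $\varepsilon\in(0,1)$, a formula can be transformed in polynomial time into a family $\mathcal A$ of subsets of a set $\Omega$ and an integer $n$ with the following properties. If the formula is satisfiable, some $n$ sets cover $\Omega$. If it is not, any $zn$ sets cover at most a fraction $1-\exp(-z)+\varepsilon$ of $\Omega$, for every $z\ge0$.*

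*Proof.* Only $z\le z_0=\ln(1/\varepsilon)$ needs attention. Choose an integer $T\ge2$ with $(1-1/T)^{Tz}\ge\exp(-z)-\varepsilon/3$ on $[0,z_0]$. Take $L\ge3Tz_0/\varepsilon$, and a game from Theorem 2.1(a) with $\gamma=\varepsilon/(3T^2L^2)$.

A point of $\Omega$ consists of a vertex $v$, a sequence of constraints $(u_s,v,\pi_s)$, $s\in[T]$, and a map $\omega:\Sigma\to[T]$. It belongs to the set $A_{u,a}$ if $u_s=u$ and $\omega(\pi_s(a))=s$ for some $s$. Put $n=|U|$. A satisfying labeling gives a cover by $n$ sets: if $v$ has label $b$, use $s=\omega(b)$.

Now let the value be at most $\gamma$. A choice of $zn$ sets gives lists $\Lambda_u\subseteq\Sigma$ of average size $z$. Consider a uniformly random point. Some $\Lambda_{u_s}$ has more than $L$ elements with probability at most $Tz/L\le\varepsilon/3$. Apply Lemma 2.2 to the indicator of the lists of size at most $L$. It shows that two such lists have intersecting images $\pi_s(\Lambda_{u_s})$ with probability at most $T^2L^2\gamma=\varepsilon/3$.

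Outside these two events, the probability over $\omega$ that the point is uncovered is at least $(1-1/T)^{\sum_s|\Lambda_{u_s}|}$. By Jensen's inequality, the unconditional mean of this quantity is at least $(1-1/T)^{Tz}$. So at least a fraction $\exp(-z)-\varepsilon$ is uncovered. □

For the second obstacle we need a collision bound that scales with the size of the solution. We obtain it by passing to tuples of vertices.

**Lemma 4.2.** *Let $\Gamma$ be as in Theorem 2.1(a), with value at most $\gamma$. Give each $x\in U^r$ a list of at most $L$ elements of $\Sigma^r$, and let $\mu$ be the fraction of nonempty lists. Choose $h\in[r]$ uniformly, and $x$ uniformly subject to $x_h=u$. Let $q(u,a)$ be the probability that some member of the list of $x$ has $h$th coordinate $a$. Then*

$$\|\Gamma q\|^2\le2L^2(\gamma+1/r)\mu .$$

*Proof.* Let $B$ be the set of tuples with a nonempty list, $m_h(u)=\Pr(x\in B\mid x_h=u)$, and $m=\frac1r\sum_hm_h$. The functions $m_h(x_h)-\mu$ are the projections of $1_B$ onto mutually orthogonal subspaces, namely the functions of $x_h$ with mean zero. Hence $\sum_h\mathbb E(m_h-\mu)^2\le\mu$, and by convexity $\mathbb E(m-\mu)^2\le\mu/r$.

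Since $\bar q\le Lm$, we can write $q=q'+q''$ with $q',q''\ge0$, $\bar q'\le L\mu$ and $\bar q''\le L|m-\mu|$. Lemma 2.2 gives $\|\Gamma q'\|^2\le\gamma L^2\mu^2$ and $\|\Gamma q''\|^2\le L^2\mu/r$, and the result follows. □

As in Guha and Khuller (1999), the facility cost will be read off from a tangent to the coverage curve. Put

$$\xi=\theta\exp(-\theta),\qquad \phi=\frac{1-\exp(-\theta)}{\xi}-1>0 .$$

The tangent to the concave function $1-\exp(-z)$ at $z=\theta$ gives

$$1-\exp(-z)\le\xi\bigl(\phi+(1+K)z\bigr)\qquad\text{for all }z\ge0.\tag{1}$$

**Proposition 4.3.** *Let $\kappa_1=\infty$ and $K<\infty$. For every $\varepsilon\in(0,1)$ it is NP-hard to distinguish instances of* (FML$_\kappa$) *with $\lambda_*\ge1/(1+\phi+2\varepsilon)$ from those with $\lambda_*\le\xi+2\varepsilon/\phi$.*

*Proof.* It suffices to treat $\ell=2$ with depots of cost $K$. For larger $\ell$, replace each depot by $\ell-1$ sites of costs $\kappa_2,\dots,\kappa_\ell$ that are always used together.

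Choose integers $T\ge\max(2,K/\varepsilon)$, $L\ge2/\varepsilon$ and $r\ge8TL^2/\varepsilon$. From the given formula, construct $(\Omega,\mathcal A,n)$ by Lemma 4.1, and a game $\Gamma$ by Theorem 2.1(a) with $\gamma=1/r$.

A *port* at $v$ is a triple $(x,h,\alpha)$ with $x\in U^r$, $h\in[r]$ and $\alpha=(x_h,v,\pi)$ a constraint. A *hub* is a sequence of $T$ ports at the same vertex $v$. A *slot* is a pair $o=(H,s)$ of a hub $H$ and a position $s\in[T]$. If the port in that position is $(x,h,\alpha)$, the *owner* of $o$ is $(s,x)$, and for $a\in\Sigma^r$ we write $\pi_o(a)=\pi(a_h)$. By biregularity, all owners have the same number $D$ of slots, and there are $D|U|^r$ hubs.

The location instance has polynomial size and is defined as follows.

- The facilities are the triples $(s,x,a)$ with $a\in\Sigma^r$. Each costs $\phi'nD$, where $\phi'\in[\phi,\phi+\varepsilon]$ is a fixed rational.
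- The depots are the triples $(H,b,A)$ with $b\in\Sigma$ and $A\in\mathcal A$. Each costs $K$.
- For each slot $o=(H,s)$ with owner $(s,x)$, each $a\in\Sigma^r$ and each $A\in\mathcal A$, a route $(o,a,A)$ of cost 1 joins $(s,x,a)$ to $(H,\pi_o(a),A)$. Different triples join different pairs of sites.
- The clients are the pairs $(o,\omega)$ with $\omega\in\Omega$. Such a client yields $n/|\Omega|$ on the routes $(o,a,A)$ with $\omega\in A$, and 0 elsewhere.

Suppose that the formula is satisfiable. Label all tuples coordinatewise by a satisfying labeling, and in every slot operate the $n$ routes given by a cover of $\Omega$. Each slot earns $n$, and the $T$ slots of a hub use the same $n$ depots. The investment per slot is $n(\phi'+1+K/T)$, which proves the first bound.

Now suppose that the formula is unsatisfiable. Let $S$ be any solution, and let $M$ be $D$ times its number of open facilities. At most $M$ slots are used. The *list* of an owner $(s,x)$ consists of those $a$ for which $(s,x,a)$ is open. The owner is *heavy* if its list has more than $L$ elements, and *light* otherwise.

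Call a slot $o$ *bad* in either of two cases. The first is that its owner is heavy. The second is that its owner is light, and its hub has another slot $o'$ with a light owner such that the images of the two lists under $\pi_o$ and $\pi_{o'}$ intersect.

There are at most $M/L\le\varepsilon M/2$ bad slots of the first kind. To count the others, define $q_s$ and $\mu_s$ as in Lemma 4.2 from the lists of the owners $(s,x)$, with heavy lists replaced by empty ones. The ports of a random hub are independent given $v$. So positions $s\ne s'$ produce an intersection with probability at most

$$\mathbb E_v\sum_b(\Gamma q_s)(v,b)\,(\Gamma q_{s'})(v,b)\le\tfrac12\bigl(\|\Gamma q_s\|^2+\|\Gamma q_{s'}\|^2\bigr).$$

Since $D|U|^r\sum_s\mu_s\le M$, the number of bad slots of the second kind is at most

$$D|U|^r\,T\sum_s\|\Gamma q_s\|^2\le\frac{4TL^2}{r}M\le\frac{\varepsilon M}2 .$$

For each used slot $o$ that is not bad, let $nz_o$ be the number of different sets $A$ on its operating routes, and select one route for each of these sets. The selected routes have pairwise different depots. Within one slot the sets differ, and for two slots of one hub the labels $b$ differ. Therefore, summing over these slots,

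$$C(S)\ge n\Bigl(\phi M+(1+K)\sum_oz_o\Bigr).$$

A bad slot earns at most $n$. By Lemma 4.1 and (1),

$$P(S)\le\varepsilon nM+n\sum_o\bigl(1-\exp(-z_o)+\varepsilon\bigr)\le2\varepsilon nM+\xi C(S)\le(\xi+2\varepsilon/\phi)\,C(S).\qquad\square$$

As $\varepsilon\to0$, the quotient of the two bounds tends to $\xi(1+\phi)=1-\exp(-\theta)$. If $K=\infty$, the class (FML$_\kappa$) contains the class for $(\infty,K',0,\dots,0)$ for every finite $K'$. Together with Proposition 3.3, this gives the following result.

**Theorem 4.4.** *Let $\kappa_1=\infty$. If $K<\infty$, then* (FML$_\kappa$) *has a $\rho$-approximation that opens one facility for $\rho=1-\exp(-1/(1+K))$. Unless* P = NP*, it has no $\rho$-approximation for any larger constant $\rho$. If $K=\infty$, it has no $\rho$-approximation for any constant $\rho>0$, unless* P = NP.

## 5. BOUNDED FACILITY COSTS

In the previous section, expensive facilities paid for all the errors of the reduction. With $\kappa_1$ fixed this is no longer possible, and we need instances in which every solution is almost a forest. We first put the games of Theorem 2.1(b) in a convenient form.

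**Lemma 5.1.** *Let $\varepsilon\in(0,1/2)$ and $\tau\in(0,1)$, and let $R$ be a sufficiently large power of two. A formula can be transformed in polynomial time into a projection game $\Gamma$ with $|\Sigma|\le R$ and $|U|=|V|=n$, where $n$ exceeds any prescribed constant, such that:*

(i) *each end of a random constraint is uniformly distributed, and each pair of ends has probability at most $n^{-3/2}$;*

(ii) *in each constraint, every label has at most $R^{2\varepsilon}$ preimages;*

(iii) *$\operatorname{val}(\Gamma)\ge1-\tau$ if the formula is satisfiable, and $\operatorname{val}(\Gamma)\le R^{-1/2}$ otherwise.*

*Proof.* Start from Theorem 2.1(b) with $\tau/2$ in place of $\tau$. Compute the maximum $Z$, over all labelings $(b_v)$ of $V$, of $\mathbb E\,|\pi^{-1}(b_v)|$. This can be done separately for each $v$. Labeling $U$ at random shows that the value is at least $Z/R$.

If $Z>R^\varepsilon$, the formula is therefore satisfiable, and we replace the game by a single identity constraint. Otherwise, we delete from each map all pairs $(a,b)$ for which $b$ has more than $R^{2\varepsilon}$ preimages. By Markov's inequality, any labeling loses at most $R^{-\varepsilon}\le\tau/2$. Thus (ii) and (iii) hold.

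Let $M$ be the number of constraints, which we can increase by duplicating all of them. Replace each vertex of degree $d$ by $dM$ copies, so that $n=M^2$. A new constraint is drawn by choosing an old one and uniformly random copies of its ends. Each copy then has probability $M^{-2}$, and each pair at most $M^{-3}$. The value is unchanged, since a labeling of the copies is a randomized labeling of the old game. □

We next take a product in which one random coordinate is left unchecked. This resembles the confusing rounds of Feige and Kilian (2000). Given $\beta\in(0,1)$ and an integer $k\ge2$, set

$$\zeta=\beta^{2k}/2,\qquad r=\lceil2k^2/\beta^{2k}\rceil,\qquad \varepsilon=1/(2r),$$

and take $\Gamma$ from Lemma 5.1, with $R\ge16$.

The constraint system $\Pi$ has vertex sets $X=U^r$ and $Y=V^r$, each of size $N=n^r$, and labels in $\Sigma^r$. To draw a constraint, choose $h\in[r]$ uniformly. For each $l\ne h$ draw an independent constraint $(x_l,y_l,\pi_l)$ of $\Gamma$, and choose $x_h$ and $y_h$ independently and uniformly. Labels $a$ at $x$ and $b$ at $y$ satisfy the constraint if $\pi_l(a_l)=b_l$ for all $l\ne h$. Write $\nu$ for this distribution. Lemma 5.1 gives the following properties.

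- **(P1)** The constraints at any vertex have total weight $1/N$. Those joining any given pair have total weight at most $N^{-3/2}$.
- **(P2)** In any constraint, a label at one end is compatible with at most $R\cdot R^{2\varepsilon r}=R^2$ labels at the other end.
- **(P3)** If the formula is satisfiable, some labeling satisfies weight at least $1-r\tau$.

The next lemma is the key step. It splits the constraints inside an arbitrary vertex set into two classes. The first is small and does not depend on the labels, and the second is very hard to satisfy.

**Lemma 5.2.** *Suppose that the formula is unsatisfiable, and put $\sigma=2^r\zeta^{-1}(4R^{-1/2})^{(k-1)/4}$. For every $B\subseteq X\cup Y$ there is a set $Z(B)$ of constraints with $\nu(Z(B))\le\beta|B|/N$ that has the following property. Among the constraints outside $Z(B)$ with both ends in $B$, any labeling satisfies weight at most $\sigma|B|/N$.*

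*Proof.* For $H\subseteq[r]$, an *$H$-box* is a subset of $X$ obtained by fixing the coordinates outside $H$. It is *dense* if $|H|=k$ and at least a fraction $\zeta$ of its points lie in $B$. Let $B'$ consist of the points of $B\cap X$ that lie in no dense box. Let $Z(B)$ be the set of constraints joining $B'$ to $B\cap Y$.

Consider functions on $X$, with the inner product given by the uniform probability measure. Let $E_H$ be the operator that averages over $H$-boxes. These operators are orthogonal projections with $E_HE_{H'}=E_{H\cup H'}$. Put $W=\frac1r\sum_hE_{\{h\}}$ and $\chi=1_{B'}$.

The operator $W^k$ is the mean of $E_{\{h_1,\dots,h_k\}}$ over independent uniform indices, and these indices are distinct with probability at least $1-k^2/r$. If $|H|=k$, then $E_H\chi<\zeta$ on $B'$. Hence

$$\langle\chi,W^k\chi\rangle\le(\zeta+k^2/r)\langle\chi,\chi\rangle\le\beta^{2k}\langle\chi,\chi\rangle .$$

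Since $W$ is positive semidefinite, Jensen's inequality applied to its eigenvalues gives $\langle\chi,W\chi\rangle\le\beta^2\langle\chi,\chi\rangle$. In a random constraint, given $h$, the coordinate $x_h$ is independent of all other choices. By the Cauchy–Schwarz inequality,

$$\nu(Z(B))=\mathbb E\bigl[(E_{\{h\}}\chi)(x)\,1_B(y)\bigr]\le\langle\chi,W\chi\rangle^{1/2}\,(|B|/N)^{1/2}\le\beta|B|/N .$$

Every other constraint inside $B$ has its end $x$ in a dense box. Fix $H$ with $|H|=k$, and let $B_H$ be the union of the dense $H$-boxes, so that $|B_H|\le|B|/\zeta$. Condition on $h$ and on all choices made in the coordinates outside $H\setminus\{h\}$. This determines whether $x\in B_H$.

The remaining $k-1$ or $k$ coordinates carry independent constraints of $\Gamma$, and any labeling of $\Pi$ induces a labeling of this repeated game. By Theorem 2.1(c), it succeeds with conditional probability at most $(4R^{-1/2})^{(k-1)/4}$. Multiplying by $|B_H|/N$ and summing over at most $2^r$ sets $H$ completes the proof. □

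The *label graph* of a constraint system has a vertex $(x,a)$ for every vertex $x$ and label $a$. For every constraint $\alpha$ on $x,y$ and every pair $a,b$ that satisfies it, an edge of color $\alpha$ joins $(x,a)$ and $(y,b)$. A subgraph is *rainbow* if its edges have distinct colors.

We now sample the constraints of $\Pi$, as Trevisan (2001) and Lee and Manurangsi (2024) do for their systems. In place of a union bound over complete labelings, we use one over trees for each of the two classes in Lemma 5.2.

**Proposition 5.3.** *Let $\delta\in(0,1)$, and let $D$ be a sufficiently large integer. A randomized polynomial-time algorithm transforms a formula into a bipartite constraint system $\Psi$ over a fixed alphabet. The system has $N$ vertices on each side, degrees at most $(1+\delta)D$, and no cycles of length 2 or 4. With probability at least $2/3$ the following hold.*

(a) *If the formula is satisfiable, some labeling satisfies at least $(1-\delta)DN$ constraints.*

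(b) *If it is not, every rainbow subgraph $Q$ of the label graph has $|E(Q)|\le(1+\delta)|V(Q)|$.*

*Proof.* We fix the constants in the following order. Take $D$ so large that $\delta D>1$ and $2D/(\delta D-1)^2\le\delta/40$. Choose $\beta\in(0,1)$ with

$$4D\,(6D\beta/\delta)^{\delta/2}\le D^{-8}.\tag{2}$$

Put $k=1+\lceil48/\delta\rceil$, which determines $\zeta$, $r$ and $\varepsilon$, and put $\tau=\delta/(4r)$. As a function of $R$ we have $\sigma^{\delta/2}=O(R^{-3})$. So we can take $R$ large enough for Lemma 5.1 and for

$$4DR^2\,(24D^3\sigma/\delta)^{\delta/2}\le D^{-8}.\tag{3}$$

Finally, $N$ is large compared with all these constants.

Keep each constraint $\alpha$ of $\Pi$ independently with probability $p_\alpha=DN\nu(\alpha)$. By (P1), these probabilities add up to $D$ at each vertex, and to at most $DN^{-1/2}<1$ on each pair. Put $g=\ln N/(4\ln D)$, which exceeds 4. Delete all kept constraints that have an end of degree above $(1+\delta)D$ or lie on a cycle of length at most $g$. Parallel constraints count as a cycle of length 2. The result is $\Psi$.

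*Part (a).* The number of kept constraints satisfied by the labeling in (P3) has mean at least $(1-\delta/4)DN$ and variance at most $DN$. It is thus at least $(1-\delta/2)DN$ with probability at least $0.9$.

Given that $\alpha$ is kept, Chebyshev's inequality shows that one of its ends has too large a degree with probability at most $2D/(\delta D-1)^2$. The expected number of other kept paths of length $t$ between its ends is at most $D^tN^{-1/2}$. So $\alpha$ lies on a short cycle with probability at most $gN^{-1/4}\le\delta/40$. The expected number of deletions is therefore at most $\delta DN/20$. With probability at least $0.9$ there are at most $\delta DN/2$ deletions, which proves (a).

*Part (b).* Suppose that $Q$ violates the bound. Passing to a component, we may assume that $Q$ is connected. Let $t=|V(Q)|$, and let $B\subseteq X\cup Y$ be the set of vertices underlying $V(Q)$.

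The colors of $Q$ form a connected subgraph of $\Psi$ on $B$ with more than $|B|$ edges. It contains a cycle, so $t\ge|B|>g$. Since $Q$ is rainbow and has no isolated vertices, it uses at most $2D$ labels at each vertex of $B$.

Take a spanning tree $T$ of $Q$. Its colors contain a spanning tree $T_0$ on $B$. More than $\delta t$ colors of $Q$ do not occur in $T$. At least half of them lie in $Z(B)$, or at least half lie outside it. Hence one of the following two events occurs.

- **(E1)** There is a tree of kept constraints on a vertex set $B$, with $|B|>g$, such that at least $\delta|B|/2$ further kept constraints lie in $Z(B)$.
- **(E2)** The label graph of $\Pi$ contains a rainbow tree $T$ with $t>g$ vertices, all of whose colors are kept. It has at most $2D$ labels at each vertex of its underlying set $B$. At least $\delta t/2$ further kept constraints lie outside $Z(B)$ and are satisfied by a pair of vertices of $T$.

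We use the Chernoff bound in the following form: a sum of independent indicators with mean at most $\mu$ is at least $z>0$ with probability at most $(3\mu/z)^z$. We also use that there are at most $4^t$ rooted ordered trees with $t$ vertices.

By embedding such trees edge by edge, we see that the expected number of kept trees on $t$ vertices is at most $2N(4D)^t$. Fix one of them, with vertex set $B$. The further constraints are kept independently of it, and by Lemma 5.2 the expected number of those kept in $Z(B)$ is at most $D\beta t$. By (2),

$$\Pr(\mathrm{E1})\le\sum_{t>g}2N(4D)^t\,(6D\beta/\delta)^{\delta t/2}\le2N\sum_{t>g}D^{-8t}.$$

In the same way, (P2) shows that the expected number of rainbow trees on $t$ vertices with all colors kept is at most $2NR^r(4DR^2)^t$. Fix one with at most $2D$ labels at each underlying vertex. Its vertices are covered by $2D$ labelings of $X$ and $2D$ labelings of $Y$. Applying Lemma 5.2 to the $4D^2$ combinations, we find that the expected number of further constraints counted in (E2) is at most $4D^3\sigma t$. By (3),

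$$\Pr(\mathrm{E2})\le\sum_{t>g}2NR^r(4DR^2)^t\,(24D^3\sigma/\delta)^{\delta t/2}\le2NR^r\sum_{t>g}D^{-8t}.$$

Since $D^{-8g}=N^{-2}$, both probabilities are $O(1/N)$. □

It remains to translate this result into a location problem with $\ell$ levels.

**Theorem 5.4.** *Let $\kappa_1<\infty$. For every constant $\rho<1/(1+K)$, the problem* (FML$_\kappa$) *has a $\rho$-approximation that opens one facility. Unless* NP ⊆ BPP*, it has no $\rho$-approximation for any constant $\rho>1/(1+K)$. This holds even if all $F_e=1$, all sites on level $s$ cost $\kappa_s$, and all $c_{ie}\in\{0,1\}$.*

*Proof.* The first statement is Proposition 3.2. For the second, take $\Psi$ from Proposition 5.3, with $\delta\le1/(16\ell)$, $\kappa_1\ell\delta<1$ and $D\ge8\ell$. At each $x\in X$, divide the constraints into disjoint ordered groups of $\ell$, discarding fewer than $\ell$ of them. The groups are the clients.

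The sites on level $s$ are the triples $(s,y,b)$ with $y\in Y$ and $b$ a label. Each costs $\kappa_s$. Consider a group $(\alpha_1,\dots,\alpha_\ell)$ at $x$, whose other ends are $y_1,\dots,y_\ell$. We give it the route

$$\bigl((1,y_1,b_1),\dots,(\ell,y_\ell,b_\ell)\bigr)$$

whenever there is a label $a$ at $x$ such that $(a,b_s)$ satisfies $\alpha_s$ for every $s$. Such an $a$ is called a *witness*. Since $\Psi$ has no cycles of length 2 or 4, each route belongs to only one group. It costs 1, and it earns 1 from that group and 0 from all others.

In case (a), the labeling violates at most $2\delta DN$ constraints. The number of groups that it satisfies completely is thus at least

$$\frac{(1-\delta)DN-\ell N}{\ell}-2\delta DN\ge\frac{DN}{2\ell}.$$

The corresponding routes use at most $N$ sites on each level. Hence

$$\lambda_*\ge\frac1{1+2\ell^2\kappa_1/D}.\tag{4}$$

In case (b), consider any solution. After dropping redundant routes, it consists of $G$ routes that belong to different groups, and it earns $G$. Let $n_s\le G$ be its number of open sites on level $s$.

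Choose a witness $a$ for each route. The edges of color $\alpha_s$ from $(x,a)$ to $(y_s,b_s)$ then form a rainbow subgraph with $\ell G$ edges and at most $G+\sum_sn_s$ vertices. Consequently $G+\sum_sn_s\ge\ell G/(1+\delta)\ge(1-\delta)\ell G$, that is,

$$\sum_s(G-n_s)\le(1+\ell\delta)G .$$

Every term of this sum is nonnegative. The open sites therefore cost

$$\sum_s\kappa_sn_s\ge(\kappa_1+K)G-\kappa_1\sum_s(G-n_s)\ge(K-\kappa_1\ell\delta)G,$$

and so

$$\lambda_*\le\frac1{1+K-\kappa_1\ell\delta}.\tag{5}$$

For small $\delta$ and then large $D$, the quotient of (5) and (4) is arbitrarily close to $1/(1+K)$. A better approximation would thus decide satisfiability in randomized polynomial time with bounded error. □

Observe that the threshold does not depend on the value of $\kappa_1$ as long as it is finite, and that it drops when $\kappa_1$ becomes infinite. For two levels with $\kappa_2=1$, it is $1/2$ for every finite $\kappa_1\ge1$ and $1-\exp(-1/2)\approx0.393$ for $\kappa_1=\infty$. We do not know whether the assumption in Theorem 5.4 can be weakened to P ≠ NP.

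## REFERENCES

Arora, S., Lund, C., Motwani, R., Sudan, M. & Szegedy, M. (1998) Proof verification and the hardness of approximation problems. *Journal of the ACM*, **45**, 501–555.

Bai, W., Iyer, R., Wei, K. & Bilmes, J. (2016) Algorithms for optimizing the ratio of submodular functions. In *Proceedings of the 33rd International Conference on Machine Learning*.

Barros, A. I., Frenk, J. B. G. & Gromicho, J. (1997) Fractional location problems. *Location Science*, **5**, 47–58.

Barros, A. I. & Labbé, M. (1994) A general model for the uncapacitated facility and depot location problem. *Location Science*, **2**, 173–191.

Dinur, I. & Steurer, D. (2014) Analytical approach to parallel repetition. In *Proceedings of the 46th ACM Symposium on Theory of Computing*; arXiv:1305.1979.

Feige, U. (1998) A threshold of ln n for approximating set cover. *Journal of the ACM*, **45**, 634–652.

Feige, U. & Kilian, J. (2000) Two-prover protocols—low error at affordable rates. *SIAM Journal on Computing*, **30**, 324–346.

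Feige, U., Lovász, L. & Tetali, P. (2004) Approximating min sum set cover. *Algorithmica*, **40**, 219–234.

Gao, L. L. & Robinson, E. P. Jr (1992) A dual-based optimization procedure for the two-echelon uncapacitated facility location problem. *Naval Research Logistics*, **39**, 191–212.

Guha, S. & Khuller, S. (1999) Greedy strikes back: improved facility location algorithms. *Journal of Algorithms*, **31**, 228–248.

Jin, T., Yang, Y., Yang, R., Shi, J., Huang, K. & Xiao, X. (2021) Unconstrained submodular maximization with modular costs: tight approximation and application to profit maximization. *Proceedings of the VLDB Endowment*, **14**(10).

Krishnaswamy, R. & Sviridenko, M. (2012) Inapproximability of the multi-level uncapacitated facility location problem. In *Proceedings of the 23rd ACM–SIAM Symposium on Discrete Algorithms*.

Lee, E. & Manurangsi, P. (2024) Hardness of approximating bounded-degree Max 2-CSP and independent set on k-claw-free graphs. In *Proceedings of the 15th Innovations in Theoretical Computer Science Conference*; arXiv:2309.04099.

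Minzer, D. & Zheng, K. Z. (2024) Near optimal alphabet-soundness tradeoff PCPs. In *Proceedings of the 56th ACM Symposium on Theory of Computing*; arXiv:2404.07441.

Raz, R. (1998) A parallel repetition theorem. *SIAM Journal on Computing*, **27**, 763–803.

Trevisan, L. (2001) Non-approximability results for optimization problems on bounded degree instances. In *Proceedings of the 33rd ACM Symposium on Theory of Computing*.

Wolsey, L. A. (1982) Maximising real-valued submodular functions: primal and dual heuristics for location problems. *Mathematics of Operations Research*, **7**, 410–425.
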